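# Arcsine-Ramp Regression: Rate-Optimal Coordinatewise Error for Precomputed Kernel SHAP from $(2+\eta)d$ Coalitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We present *arcsine-ramp regression*, a choice of coalitions and weights for antithetic Kernel SHAP. The estimator is a single weighted least-squares solve. Its regression matrix is computed before any model output is seen, as Alissaei's encrypted BHDR pipeline requires.

Fix a game on $d\ge4$ features and $\eta\in(0,1]$, and put $L=\ln(4d/\delta)$. Suppose the coalition count satisfies $K\ge(2+\eta)d$ and $K\ge C_\eta L$. Then, with probability at least $1-\delta$, every attribution is within $C_\eta\,\rho\sqrt{L/K}$ of its Shapley value. Here $\rho$ is a uniform regression residual. It is at most the range $R$ of the game, and it vanishes when all interactions are pairwise. BHDR's approximation theorem states error $O(R\sqrt{L\log d/K})$ for $K=\Omega(Ld\log d)$. Our threshold $2d$ is asymptotically sharp for antithetic regression. Our rate is optimal up to a constant among all algorithms when $d$ is large, $\delta\le1/8$ and $K\le2^{d/5}$.

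The same analysis gives a concentration theorem for BHDR's stratified-ramp sampler at its default budget $K\approx2d\ln d$, for large $d$, once the regression is reweighted and efficiency is imposed. Reweighting is necessary: with the original weights the ramp estimator is inconsistent for large $d$, and the stated i.i.d. bound is false.

**Keywords:** Kernel SHAP, weighted least squares, antithetic sampling, stratified sampling, leverage, coordinatewise error, CKKS.

## 1 Introduction

BHDR [1] computes Kernel SHAP [2] attributions on encrypted inputs. Its server evaluates a model on $K$ public coalitions and multiplies the encrypted outputs by a public matrix $M$. The coalitions and the matrix are fixed at build time, and $K$ drives the cost. We ask how small $K$ can be if each of the $d$ attributions must be accurate.

Write $H=\sum_{j<d}1/j$ and $L=\ln(4d/\delta)$. Theorem 6 of [1] concerns i.i.d. antithetic pairs from the Lundberg–Lee law and a game of range $R$. Under a bound of $2R$ on the residual contrast, it states that with probability at least $1-\delta$,
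$$\|\hat\phi-\phi^*\|_\infty\le CR\sqrt{HL/K}\qquad\text{whenever }K\ge C_1\,dHL.\tag{1}$$
The default budget $K\approx2d\ln d$ lies below this threshold. Moreover, BHDR deploys a different sampler, a stratified ramp, for which [1] leaves a concentration theorem open.

**Averaging baseline and contrast.** An importance-weighted average of coalition outputs is also a precomputed linear map, and suitable averages have coordinatewise rate $\sqrt{L/K}$ for large $K$ [6, 7]. Their guarantees scale with the magnitude of the game, however, and their error is nonzero even for additive models. Regression removes the additive part exactly, but its established guarantees are Euclidean, polynomial in $1/\delta$, and require $\Omega(d\log d)$ coalitions [4, 5]. We obtain the coordinatewise rate for regression at a linear budget.

**Our contribution.**

1. *Optimal rate at a linear budget.* Arcsine-ramp regression has error at most $C_\eta\rho\sqrt{L/K}$ when $K\ge\max\{(2+\eta)d,\,C_\eta L\}$ (Theorem 3(a)). Relative to (1), this removes both logarithms multiplying $d$ in the threshold and the factor $\sqrt H$ in the rate. It also drops the residual assumption and replaces $R$ by $\rho\le R$. Proposition 7 gives matching lower bounds, for the rate when $d$ is large, $\delta\le1/8$ and $L\le K\le2^{d/5}$.
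2. *The two samplers of [1].* With new closed-form weights, both have error $O(\rho\sqrt{HL/K})$. The stratified ramp needs $K\ge\max\{4d,d\ln d,CL\}$, and the i.i.d. sampler needs $K\ge H\max\{(1+\eta)d,C_\eta L\}$ (Theorem 3(b,c)). Corollary 4 bounds the noise gain $G_{\rm eff}$ under the same conditions.
3. *A correction to (1).* For $K\ge H\max\{2d,CL\}$, the estimator analysed in [1] has an additional worst-case error term of order $\rho\,dH/K$. Hence (1) is false for that estimator (Proposition 6).

**Scope.** Probabilities refer to an ideal random draw of the design at build time. The game is fixed before that draw, except in Corollary 5. Constants are not evaluated, so we give no numerical certificate at $d=50$. We report no experiments and make no new cryptographic claim.

## 2 Background

### 2.1 Shapley Values by Coalition Size

Throughout, $d\ge4$, $n=d-1$ and $\delta\in(0,1)$. A game $v:2^{[d]}\to\mathbb R$ records the model output when the features outside $S$ take baseline values. Its Shapley vector is $\phi^*$, its range is $R=\max v-\min v$, and $\Delta=v([d])-v(\emptyset)$.

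Let $\mathcal E=\mathbf 1^\perp$, with orthogonal projection $P_0$. Operators, inverses and traces are taken on $\mathcal E$. Sizes $s$ range over $1,\dots,n$, and $\mathbb E_s$ denotes the uniform average over coalitions of size $s$. If $z_S$ is the indicator of such a coalition, put
$$x_S=P_0z_S,\qquad h(s)=\|x_S\|_2^2=s(d-s)/d .$$
By symmetry, $\mathbb E_s[x_Sx_S^\top]=(h(s)/n)I$. We have $\frac12\min(s,d-s)\le h(s)\le d/4$, and
$$\sum_s\frac1{h(s)}=2H,\qquad\sum_sh(s)=\frac{d^2-1}6,\qquad T:=\sum_s\frac1{\sqrt{h(s)}}\in[\sqrt d,\pi\sqrt d].\tag{2}$$
The upper bound on $T$ follows from convexity and $\int_0^d(t(d-t))^{-1/2}dt=\pi$.

For a function $r$ on coalitions, define $\psi_s(r)=\mathbb E_s[r(S)x_S]/h(s)$. Its $i$th coordinate is $\frac1d(\mathbb E_s[r\mid i\in S]-\mathbb E_s[r\mid i\notin S])$. This formula and Cauchy–Schwarz show that for $|r|\le1$,
$$\|\psi_s(r)\|_\infty\le2/d,\qquad\|\psi_s(r)\|_2\le(nh(s))^{-1/2}.\tag{3}$$
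If $r(S)=x_S\cdot\beta$ with $\beta\in\mathcal E$, then $\psi_s(r)=\beta/n$.

Let $\bar S=[d]\setminus S$ and
$$g(S)=\tfrac12\big(v(S)-v(\bar S)\big)-\big(|S|/d-\tfrac12\big)\Delta .$$
Grouping the Shapley formula by size gives
$$\phi^*=\frac\Delta d\mathbf 1+\sum_s\psi_s(v)=\frac\Delta d\mathbf 1+\sum_s\psi_s(g).\tag{4}$$
The second equality holds because $x_{\bar S}=-x_S$ and $\psi_s$ annihilates functions of $|S|$.

### 2.2 Antithetic Kernel SHAP

Let $K=2P$, and take pairs $(S_k,\bar S_k)$ for $k=1,\dots,P$, as in [3]. Both members of pair $k$ receive a weight $w(|S_k|)>0$. We write $s_k=|S_k|$, $x_k=x_{S_k}$, $w_k=w(s_k)$, and likewise for other functions of the size.

Kernel SHAP fits $v(S)-v(\emptyset)$ by $z_S\cdot\phi$ in weighted least squares, subject to efficiency, $\mathbf 1\cdot\phi=\Delta$. Write $\phi=\frac\Delta d\mathbf 1+\beta$ with $\beta\in\mathcal E$. The sum of the two residuals in a pair does not depend on $\beta$, and half their difference is $g(S_k)-x_k\cdot\beta$. Hence, when $G$ below is invertible,
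$$\hat\phi=\frac\Delta d\mathbf 1+\hat\beta(g),\qquad\hat\beta(r)=G^{-1}\sum_kw_kr(S_k)x_k,\qquad G=\sum_kw_kx_kx_k^\top .\tag{5}$$
Equal weights give the estimator analysed in Appendix E of [1].

We measure the difficulty of a game by
$$\rho=\min_{\beta\in\mathcal E}\ \max_S|g(S)-x_S\cdot\beta| .\tag{6}$$
Taking $\beta=0$ shows that $\rho\le R$. Taking $\beta=P_0\phi^*$ shows that $\rho$ is at most half the largest residual contrast of [1]. If $v$ has degree at most two in $z_S$, its odd part is linear in $2z_S-\mathbf 1$, so $\rho=0$. Exactness of paired regression on such games is known [10, 11].

### 2.3 Why a Coordinatewise Bound Is Non-Trivial

1. **Euclidean bounds lose $\sqrt d$.** The squared norm of the score vector is governed by the trace of its covariance. Step 3 of the proof of (1) uses the operator norm in its place.
2. **Regression is biased.** A row of high leverage enlarges $G$ in its own direction and so reduces its own influence. This distorts the balance between sizes in (4).
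3. **At a linear budget, $G$ is not close to its mean.** We therefore avoid any expansion of $G^{-1}$ in powers of $G-\mathbb EG$.

## 3 Our Construction

### 3.1 Sampling Design

A *design* consists of independent coalitions $S_1,\dots,S_P$, each uniform given its size $s_k\in\{1,\dots,n\}$. Sizes may be fixed or random, and their laws may differ. Define
$$m(s)=\sum_k\Pr(s_k=s),\qquad\mu=\min_sm(s),\qquad N=\mu d,\qquad V=\frac1d\sum_s\frac1{m(s)h(s)} .$$

**Definition 1 (Admissible design).** For $\gamma\in(0,1]$, a design is *$\gamma$-admissible* if
$$\mu\ge1+\gamma,\qquad m(s)h(s)\le N/\gamma\ \text{ for all }s,\qquad dV\le1/\gamma .$$

The second condition implies $V\ge\gamma/(2N)$.

**Definition 2 (Arcsine-ramp design).** Take one coalition of each size $1,\dots,n$. Draw the other $Q=P-n$ sizes independently, with $\Pr(s)=1/(T\sqrt{h(s)})$.

This discrete arcsine law comes from [5, 6]. The single ramp ensures that $m(s)>1$ for every size, even when $P$ barely exceeds $n$.

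### 3.2 Regression Weights

Put $\omega=(NL)^{-1/2}$. For any admissible design we use
$$w(s)=\min\Big\{\frac1{(m(s)-1)\,h(s)},\ \omega\Big\}.\tag{7}$$
Ordinary importance weighting would use $m(s)$ in place of $m(s)-1$. Subtracting one is the debiasing rule of Niu, Liao, Ling and Mahoney [12], specialised to this regression, where each size has total leverage one in the population problem. The cap $\omega$ stops a single very small or very large coalition from dominating a coordinate.

## 4 Complexity Analysis

Equation (5) has the form $\hat\phi=My$. The vector $y$ lists the $K$ centred coalition outputs followed by $\Delta$. The matrix $M\in\mathbb R^{d\times(K+1)}$ depends only on the design and $\delta$, and takes $O(Kd^2)$ plaintext operations to build. Its columns for $S_k$ and $\bar S_k$ are $\frac12w_kG^{-1}x_{S_k}$ and $\frac12w_kG^{-1}x_{\bar S_k}$.

BHDR already evaluates the prediction, so $\Delta$ only has to be gathered with the other outputs. At $K=390$, the $391$ columns fit the existing period of $512$. The regression step therefore keeps its $51$ rotations and single multiplicative level.

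## 5 Approximation Guarantees

Positive constants $c,C$ may change from line to line. They depend only on $\gamma$ unless stated otherwise.

### 5.1 Concentration for general weights

Given weights $w$, define
$$a(s)=w(s)h(s),\qquad\Lambda(s)=\frac{m(s)a(s)}{1+a(s)},\qquad\bar\Lambda=\frac1n\sum_s\Lambda(s).$$
When $\bar\Lambda=1$, the number $\Lambda(s)$ is the weight that the regression effectively gives to size $s$.

**Proposition 1 (Coordinatewise concentration).** *Take a $\gamma$-admissible design with $N\ge CL$, and weights satisfying*
$$\frac\gamma N\le w(s)\le\frac2\gamma\min\Big\{\frac1{m(s)h(s)},\ \omega\Big\}\quad\text{for all }s.\tag{8}$$
*For every fixed $r$ with $|r|\le1$, with probability at least $1-\delta$ we have $G\succeq cI$ and*
$$\Big\|\hat\beta(r)-\sum_s\Lambda(s)\psi_s(r)\Big\|_\infty\le C\big(\sqrt{VL}+|\bar\Lambda-1|\big).$$

The proof is in Appendix B. To apply the proposition, write $g=x_S\cdot\beta_0+r$ with $|r|\le\rho$. Both (4) and (5) reproduce $\beta_0$ exactly, so $\hat\phi-\phi^*=\hat\beta(r)-\sum_s\psi_s(r)$. By (3), with probability at least $1-\delta$,
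$$\|\hat\phi-\phi^*\|_\infty\le C\rho\Big(\sqrt{VL}+\frac1n\sum_s|\Lambda(s)-1|\Big).\tag{9}$$

### 5.2 The main theorems

**Theorem 2 (Admissible designs).** *Take a $\gamma$-admissible design with $N\ge CL$ and the weights (7). For every fixed game, with probability at least $1-\delta$ we have $G\succeq cI$ and*
$$\|\hat\phi-\phi^*\|_\infty\le C\rho\sqrt{VL}.$$

*Proof.* Condition (8) follows from admissibility, $\omega\ge1/N$ and $m(s)/(m(s)-1)\le2/\gamma$.

At an uncapped size, $a(s)=1/(m(s)-1)$, so $\Lambda(s)=1$. At a capped size, $0<\Lambda(s)<1$ and $h(s)<2/(\gamma\mu\omega)$. At most $8/(\gamma\mu\omega)$ sizes satisfy the last inequality. Therefore
$$\frac1n\sum_s|\Lambda(s)-1|\le\frac{16}{\gamma N\omega}=\frac{16}\gamma\sqrt{\frac LN}\le C\sqrt{VL}.$$
Now apply (9). □

**Theorem 3 (Three samplers).** *Fix a game and $\eta\in(0,1]$, let $K$ be even, and use the weights (7). In each case below, with probability at least $1-\delta$, the regression has a unique solution and the stated bound holds. The constant $C$ is absolute, and $C_\eta$ depends only on $\eta$.*

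*(a) For the arcsine-ramp design with $K\ge\max\{(2+\eta)d,\ C_\eta L\}$,*
$$\|\hat\phi-\phi^*\|_\infty\le C_\eta\,\rho\sqrt{\frac{\ln(4d/\delta)}K}.$$

*(b) For the stratified ramp of [1], which has sizes $s_k=\min\{\lfloor(k-1)d/P\rfloor+1,\,n\}$, and $K\ge\max\{4d,\ d\ln d,\ CL\}$,*
$$\|\hat\phi-\phi^*\|_\infty\le C\rho\sqrt{HL/K}.$$

*(c) For i.i.d. Lundberg–Lee sizes, $\Pr(s)=1/(2Hh(s))$, and $K\ge H\max\{(1+\eta)d,\ C_\eta L\}$,*
$$\|\hat\phi-\phi^*\|_\infty\le C_\eta\,\rho\sqrt{HL/K}.$$

*Proof.* We check the hypotheses of Theorem 2.

(a) Here $m(s)=1+Q/(T\sqrt{h(s)})$ and $Q\ge\max\{\eta d/2,\ \eta K/6\}$. By (2),
$$\mu\ge1+\frac{2Q}{\pi d}\ge1+\frac\eta\pi,\qquad N\ge d+\frac{2Q}\pi\ge\frac K\pi,$$
$$m(s)h(s)\le\frac d4+\frac Q2\le N,\qquad V\le\frac{T^2}{dQ}\le\frac{\pi^2}Q .$$
Thus the design is $(\eta/20)$-admissible, and $V\le6\pi^2/(\eta K)$.

(b) Since $P\ge2d$, we have $\max\{2,P/(2d)\}\le\lfloor P/d\rfloor\le m(s)\le3P/d$. Hence $N\ge K/4$, $m(s)h(s)\le3N/2$ and $V\le2H/N\le8H/K$. As $H\le2\ln d$, the design is $\frac1{16}$-admissible.

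(c) Here $m(s)h(s)=K/(4H)$. Hence $N\ge K/H$, $\mu\ge1+\eta$ and $V\le4H/K\le4/d$. The design is $(\eta/4)$-admissible. □

For fixed $\delta$ and large $d$, part (b) covers the default budget $K\approx2d\ln d$ and gives error $O(\rho\sqrt{\ln d/d})$. It does not need every feature to appear in a singleton row, which was the obstacle identified in Appendix D of [1].

### 5.3 Consequences for a fixed public matrix

BHDR measures how $M$ amplifies arithmetic noise by a gain $G_{\rm eff}$, the $2\to\infty$ norm of $M$ after centring the coalition outputs. Our $K$ coalition columns sum to zero, so centring has no effect and $G_{\rm eff}\le\|M\|_{2\to\infty}$.

**Corollary 4 (Regression gain).** *Under the hypotheses of Theorem 2, with probability at least $1-6\delta$, $M$ exists and $\|M\|_{2\to\infty}\le C\sqrt{VL}+3/d$.*

*Proof.* Let $v(\emptyset)=0$, and let all other values be independent random signs. Then $\rho\le2$. Let $\varepsilon=C\sqrt{VL}$ be the resulting bound in Theorem 2.

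Write $\hat\phi_i=\tilde M_i\cdot v$ and $\phi_i^*=p_i\cdot v$, with vectors indexed by nonempty coalitions. Columns belonging to repeats of a coalition are positive multiples of each other, so row $i$ of $M$ has norm at most $\|\tilde M_i\|_2$. Also $\|p_i\|_2^2\le2d^{-2}\sum_{t=0}^n\binom nt^{-1}\le6/d^2$.

By the Paley–Zygmund inequality, a Rademacher sum is at least half its standard deviation in absolute value with probability at least $3/16$. Suppose $G$ is singular or some $\|\tilde M_i-p_i\|_2$ exceeds $2\varepsilon$. Then, given the design, the conclusion of Theorem 2 fails with probability at least $3/16$. Such designs therefore have probability at most $16\delta/3$. □

**Corollary 5 (All tree ensembles and inputs).** *Put $L_D=L+D\ln(2d+1)$. Take a $\gamma$-admissible design with $N\ge CL_D$, and use (7) with $L_D$ in place of $L$. With probability at least $1-\delta$,*
$$\|\hat\phi-\phi^*\|_\infty\le CA_f\sqrt{VL_D}$$
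*holds simultaneously for all inputs, all baselines, and all sums $f$ of trees of depth at most $D$ with single-feature splits. Here $A_f$ is the sum of the absolute leaf values.*

*Proof.* For any input and baseline, the indicator of reaching a leaf is either zero or a conjunction of at most $D$ conditions of the form $i\in S$ or $i\notin S$. There are at most $(2d+1)^D$ such conjunctions, and each has $\rho\le1$. Apply Theorem 2 with confidence parameter $\delta(2d+1)^{-D}$, then use a union bound and linearity. □

### 5.4 The original weights

Let $v_3(S)=\mathbf 1\{|S\cap\{1,2,3\}|\ge2\}$. This game has $R=1$, $|g|\le1$ and $\phi^*=(\frac13,\frac13,\frac13,0,\dots,0)$. Its residuals $v_3(S)-z_S\cdot\phi^*$ lie in $[-\frac13,\frac13]$, so it satisfies the assumptions of (1).

**Proposition 6 (Reweighting is necessary).** *All constants here are absolute.*

*(a) Take i.i.d. Lundberg–Lee pairs with equal weights, and let $K\ge H\max\{2d,CL\}$. For each game, with probability at least $1-\delta$,*
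$$\|\hat\phi-\phi^*\|_\infty\le C\rho\big(\sqrt{HL/K}+dH/K\big).$$
*For $v_3$, with probability at least $1-\delta$,*
$$\|\hat\phi-\phi^*\|_\infty\ge c\,dH/K-C\sqrt{HL/K}.$$
*In particular, (1) fails for every choice of its absolute constants.*

*(b) Take the deployed estimator of [1], an unconstrained regression on the stratified ramp with row weights proportional to $1/(\binom dsh(s))$. For $v_3$ and fixed $d$, as $K\to\infty$, the difference $\hat\phi_1-\hat\phi_4$ converges in probability to a number in $[0,C/d]$. The true difference is $1/3$.*

*Proof.* Condition on exactly one of the features $1$ and $4$ lying in $S$. Exchanging them changes $v_3$ precisely when $S$ contains exactly one of $2$ and $3$. Hence
$$\psi_s(v_3)_1-\psi_s(v_3)_4=\frac{\vartheta(s)}n,\qquad\vartheta(s)=\frac{2(s-1)(d-1-s)}{(d-2)(d-3)}=\frac{2(dh(s)-n)}{(d-2)(d-3)} .$$
Since $g(S)=v_3(S)-|S|/d$, we also have $\psi_s(g)=\psi_s(v_3)$.

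(a) The common weight $\kappa$ does not affect the estimator, and
$$\Lambda(s)=\frac{\kappa K/(4H)}{1+\kappa h(s)} .$$
For $\kappa\in[4H/K,\,8H/K]$ we have $\kappa h(s)\le1$. Thus $\Lambda\le1$ at the left endpoint and $\Lambda\ge1$ at the right one. Choose $\kappa$ in this interval with $\bar\Lambda=1$. Since $K/H\le N\le5K/(4H)$ and $N\ge CL$, condition (8) holds with $\gamma=1/4$.

As a function of $h\in[0,d/4]$, $\Lambda$ has slope in $[-2\kappa,-\kappa/4]$. So $|\Lambda(s)-1|\le4dH/K$, and (9) gives the upper bound.

For the lower bound, note that $\vartheta$ is affine in $h$ with slope at least $2/d$. With $s$ uniform on $\{1,\dots,n\}$,
$$\frac1n\sum_s(\Lambda(s)-1)\vartheta(s)=\operatorname{Cov}(\Lambda,\vartheta)\le-\frac\kappa{2d}\operatorname{Var}(h)\le-\frac{c\,dH}K .$$
The last step holds because $\operatorname{Var}(h)/d^2$ is positive for $d\ge4$ and tends to $1/180$. Proposition 1 with $r=g$, applied to coordinates $1$ and $4$, gives the lower bound. For $\delta=1/4$, $K=2\lceil d^{3/2}\rceil$ and large $d$, it contradicts (1).

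(b) The limiting fraction $\nu(s)$ of rows of size $s$ is $3/(2d)$ for $s\in\{1,n\}$, and $1/d$ otherwise. By the law of large numbers, the normalised normal equations converge. The limiting matrix is positive definite and permutation-invariant, so it preserves $\mathcal E$ and acts there as a scalar. Projecting onto $\mathcal E$ gives
$$\hat\phi_1-\hat\phi_4\ \longrightarrow\ \frac{\sum_s\nu(s)\binom ds^{-1}\vartheta(s)}{\sum_s\nu(s)\binom ds^{-1}} .$$
The denominator is at least $3/d^2$. The numerator is $O(d^{-3})$, because $\vartheta(1)=\vartheta(n)=0$, $0\le\vartheta\le1$ and $\sum_{s=2}^{d-2}\binom ds^{-1}=O(d^{-2})$. □

### 5.5 Sharpness of Theorem 3(a)

A dimension count and a standard testing argument show that neither the threshold nor the rate can be improved.

**Proposition 7 (Lower bounds).** *If $K<2(d-1)$, the matrix $G$ in (5) is always singular. Next, let $d$ exceed an absolute constant, $\delta\le1/8$ and $L\le K\le2^{d/5}$. Consider any randomised adaptive algorithm that queries at most $K$ nontrivial coalitions. On some game with $\rho\le1$, its $\ell_\infty$ error exceeds $\frac1{40}\sqrt{L/K}$ with probability greater than $\delta$.*

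*Proof.* The first claim holds because $G$ has rank at most $P<n$.

For the second, put $\theta=\frac14\sqrt{L/K}$. Set $v(S)=0$ unless $d/4\le|S|\le3d/4$. Let the remaining values be independent signs, with mean $0$ under $\mathbb Q_0$ and mean $\theta(2z_{S,i}-1)$ under $\mathbb Q_i$, for $i=1,\dots,d$. All these games have $\rho\le1$.

By (4), the mean of $\phi^*$ is $0$ under $\mathbb Q_0$ and $2\theta(n'/n)P_0e_i$ under $\mathbb Q_i$, where $n'\ge n/3$ counts the sizes used. These $d+1$ centres are $\theta/2$-separated in $\ell_\infty$.

The coefficients of the signs in any $\phi_j^*$ have absolute sum at most $2$, and each is at most $2^{-d/4}$ in absolute value. By Hoeffding's inequality, $\phi^*$ is farther than $\theta/10$ from its centre with probability at most $2d\exp(-\theta^22^{d/4}/400)$. For large $d$, this is at most $\delta$.

Suppose the claim fails. Let $\mathcal B_i$ be the event that the output is within $\theta/5$ of centre $i$. These events are disjoint, and $\mathbb Q_i(\mathcal B_i)\ge1-2\delta\ge3/4$. Hence some $i\ge1$ has $\mathbb Q_0(\mathcal B_i)\le2\delta/d$. Each query adds at most $\theta^2$ to the Kullback–Leibler divergence of the transcript under $\mathbb Q_i$ from that under $\mathbb Q_0$. Data processing gives
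$$L/16=K\theta^2\ge\tfrac34(L-\ln8)-\ln2,$$
which is impossible since $L\ge\ln(32d)$. □

## 6 Related Work

**Regression estimators.** Covert and Lee [3] studied paired sampling. Musco and Witter [4] obtained a $(1+\varepsilon)$-approximation to the regression objective from $O(d\log(d/\delta)+d/(\varepsilon\delta))$ evaluations. Chen et al. [5] gave Euclidean bounds for several size laws. Their thresholds are $d\log(d/\delta)$ for the uniform and arcsine laws, and $d\log d\,\log(d/\delta)$ for the Lundberg–Lee law. Liu et al. [9] established mean-square expansions for bounded games from $d\log^2d$ samples for Leverage SHAP and $d\log^4d$ for Kernel SHAP. Theorem 3(a) controls every coordinate, depends logarithmically on $1/\delta$, and starts at $(2+\eta)d$. The bounds of [4, 5] use a mean-square residual, which can be smaller than $\rho$, so ours do not imply them.

**Averaging estimators.** Li and Yu [6] derived the arcsine law. Li, Yu and Low [7] proved that $O(d\varepsilon^{-2}\log(1/\delta))$ evaluations give Euclidean error $\varepsilon$ on bounded games. Regression-adjusted averages [8, 9] gain residual dependence by fitting a surrogate on a separate part of the sample. Our estimator uses one regression and no sample splitting.

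**Sampled least squares.** The uncapped weight in (7) is due to Niu et al. [12], as is the general observation that sampling distorts effective row weights. They approximate the expected inverse Gram matrix from $\Omega(d\log(d/\delta))$ i.i.d. rows. We prove coordinatewise tail bounds for the solution itself, also for stratified rows, from $(1+\eta/2)d$ pairs. This relies on the permutation symmetry of the Shapley design. For general matrices, Price, Song and Woodruff [13] showed that leverage sampling can fail to give an $\ell_\infty$ guarantee.

**Proof techniques.** Lemma 9 adapts the net argument of Litvak, Pajor, Rudelson and Tomczak-Jaegermann [14] to rows with fixed sums. Lemma 10 is a variant of an inequality of Maurer and Pontil [15]. Comparing leave-one-out quadratic forms with a trace is a classical method [16].

## 7 Conclusion and Future Work

For a fixed game, a single precomputed regression attains coordinatewise error $O_\eta(\rho\sqrt{L/K})$ once $K\ge\max\{(2+\eta)d,C_\eta L\}$. In the ranges of Theorem 3(b,c), BHDR's existing samplers attain this bound up to a factor $\sqrt H$ after their regression matrix is replaced.

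**Open problems.**

1. Find constants small enough to certify $d=50$, $K=390$ analytically.
2. Determine how the optimal $C_\eta$ grows as $\eta\to0$.
3. Find the best guarantee for one public matrix that holds uniformly over all logistic models and inputs.

## A Auxiliary Lemmas

**Lemma 8 (Moments at a fixed size).** *Let $u\in\mathcal E$ be a unit vector, $l\ge1$ an integer, and $A$ a symmetric operator on $\mathcal E$. Then*
$$\mathbb E_s(u\cdot x_S)^{2l}\le2\cdot4^l\,l!\,\frac{h(s)}n,\qquad\operatorname{Var}_s(x_S^\top Ax_S)\le\frac{2h(s)}n\|A\|_F^2 .$$

*Proof.* For the first bound we may assume $s\le d/2$, by complementation. Draw distinct indices $i_1,j_1,\dots,i_s,j_s$ uniformly. Put $S=\{i_1,\dots,i_s\}$ and $Y=\sum_t(u_{i_t}-u_{j_t})$. Then $\mathbb E[Y\mid S]=\frac d{d-s}\,u\cdot x_S$, so by Jensen's inequality it suffices to bound $\mathbb EY^{2l}$.

Swapping within pairs gives the summands independent random signs. Hence $\mathbb EY^{2l}\le(2l-1)!!\,\mathbb EW^l$, where $W=\sum_t(u_{i_t}-u_{j_t})^2$. Since $W\le2$ and $\mathbb EW=2s/n$, this is at most $4^ll!\,s/n$. Finally, $s\le2h(s)$.

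For the second bound, obtain $S'$ from $S$ by exchanging a uniform member with a uniform non-member. This reversible chain has spectral gap $d/(s(d-s))=1/h(s)$ [17]. Equivalently, every $f$ satisfies
$$\operatorname{Var}_sf\le\tfrac12h(s)\,\mathbb E(f(S')-f(S))^2 .$$
Write $x=x_S$, $x'=x_{S'}$ and $f=x^\top Ax$. The increment is $(x'-x)^\top A(x'+x)$. By reversibility, its second moment is at most $4\,\mathbb E((x'-x)^\top Ax)^2$. Given $S$, and with $y=Ax$,
$$\mathbb E\big[((x'-x)\cdot y)^2\mid S\big]\le\frac1{s(d-s)}\sum_{i<j}(y_i-y_j)^2=\frac{\|y\|_2^2}{h(s)} .$$
Thus $\operatorname{Var}_sf\le2\,\mathbb E_s\|Ax\|_2^2=2h(s)\|A\|_F^2/n$. □

**Lemma 9 (Smallest eigenvalue).** *Let $\alpha\in(0,1/4]$ and $J\ge(1+\alpha)n$. Let $S_1,\dots,S_J$ be independent and uniform at fixed sizes in $[\alpha d,(1-\alpha)d]$. Then $\sum_jx_jx_j^\top\succeq cJI$ with probability at least $1-Ce^{-cJ}$, where $c$ and $C$ depend only on $\alpha$.*

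*Proof.* Let $X:\mathcal E\to\mathbb R^J$ have rows $x_j$, and let $u\in\mathcal E$ be a unit vector. Since $2h(s)\le n$, Lemma 8 gives $\mathbb E\exp((u\cdot x_j)^2/8)\le2$. So $\Pr(\|Xu\|_2^2>32J)\le2^Je^{-4J}$. A $\frac12$-net of size at most $5^n$ shows that $\|X\|\le12\sqrt J$, except with probability $e^{-J}$. We use this norm bound to pass from nets to all vectors.

The nonnegative variables $(u\cdot x_j)^2$ have mean at least $\alpha/2$ and second moment at most $32$. Chernoff's method, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives
$$\Pr\big(\|Xu\|_2\le\tfrac12\sqrt{\alpha J}\big)\le e^{-\alpha^2J/1024}.\tag{10}$$
Put $\zeta=\sqrt\alpha/200$, and let $\varepsilon=\varepsilon(\alpha)\in(0,1)$ be chosen below. Call $u$ *spread* if $\sum_{i:|u_i|\le\varepsilon}u_i^2\ge\zeta^2$, and *peaked* otherwise.

*Peaked vectors.* Each lies within $\zeta$ of a vector in the unit ball with at most $\varepsilon^{-2}$ nonzero entries. The peaked vectors therefore contain a $4\zeta$-net of size at most $(3d/\zeta)^{1/\varepsilon^2}$, which is bounded by a polynomial in $J$. By (10), except with probability $Ce^{-cJ}$, all peaked vectors satisfy
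$$\|Xu\|_2\ge\big(\tfrac12\sqrt\alpha-48\zeta\big)\sqrt J\ge\tfrac14\sqrt{\alpha J}.$$
If $d<\varepsilon^{-8}$, the whole sphere has a $4\zeta$-net of bounded size, and the same argument proves the lemma. Assume from now on that $d\ge\varepsilon^{-8}$.

*Spread vectors.* Let $S$ be uniform of size $s\in[\alpha d,(1-\alpha)d]$. Let $S^\circ$ contain each feature independently with probability $s/d$. Couple the two sets as initial segments of one random permutation. Given $t=\big||S^\circ|-s\big|$, their symmetric difference is a uniform $t$-set. Hence
$$\mathbb E(u\cdot z_S-u\cdot z_{S^\circ})^2\le\mathbb Et/n\le d^{-1/2}\le\varepsilon^4 .$$

Condition on the entries of $z_{S^\circ}$ at which $|u_i|>\varepsilon$. The rest of $u\cdot z_{S^\circ}$ has variance $\sigma^2\ge\alpha\zeta^2/2$, and its centred summands are independent and bounded by $\varepsilon$. By the Berry–Esseen theorem, its distribution function is within $O(\varepsilon/\sigma)$ of a Gaussian one with variance $\sigma^2$.

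The function $f(y)=e^{-y^2/\varepsilon^2}$ has total variation $2$, integral $\varepsilon\sqrt\pi$, and Lipschitz constant at most $1/\varepsilon$. It follows that $\mathbb Ef(u\cdot x_S)\le C_2\varepsilon$, where $C_2$ depends on $\alpha$ but not on $\varepsilon$. Independence and Markov's inequality give
$$\Pr(\|Xu\|_2\le\varepsilon\sqrt J)\le(eC_2\varepsilon)^J .$$

The spread vectors contain an $(\varepsilon/24)$-net of size at most $(49/\varepsilon)^n$. Since $J-n\ge\alpha J/2$, the union bound over this net is at most $(49eC_2\varepsilon^{\alpha/2})^J$. Choose $\varepsilon$ to make this at most $e^{-J}$. Outside the exceptional events, every spread vector has $\|Xu\|_2\ge\varepsilon\sqrt J/2$. □

**Lemma 10 (Leave-one-out Bernstein inequality).** *Let $F$ be a function of independent coalitions $S_1,\dots,S_P$. For each $k$, suppose $F=F_k+U_k+U_k'$, where $F_k$ does not depend on $S_k$. Suppose also that deterministic $\sigma_k$ and $B$ satisfy*
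$$\mathbb E\big[|U_k|^j\mid S_l,\ l\ne k\big]\le\tfrac12j!\,\sigma_k^2B^{j-2}\qquad(j\ge2).$$
*Put $\sigma^2=\sum_k\sigma_k^2$. Then for all $t,y>0$,*
$$\Pr\big(|F-\mathbb EF|>2\sigma\sqrt{2t}+2Bt+y\big)\le2e^{-t}+\frac2y\sum_k\mathbb E|U_k'| .$$

*Proof.* Define $\mathcal D_kY=\mathbb E[Y\mid S_1,\dots,S_k]-\mathbb E[Y\mid S_1,\dots,S_{k-1}]$. Independence gives $\mathcal D_kF_k=0$, so
$$F-\mathbb EF=\sum_k\mathcal D_kU_k+\sum_k\mathcal D_kU_k' .$$
Markov's inequality handles the second sum.

By Jensen's inequality, the $j$th absolute moment of $\mathcal D_kU_k$ given $S_1,\dots,S_{k-1}$ is at most $\frac12j!\,(2\sigma_k)^2(2B)^{j-2}$. For $|\lambda|<1/(2B)$, its conditional moment generating function is therefore at most $\exp\big(2\lambda^2\sigma_k^2/(1-2B|\lambda|)\big)$. Iterating over $k$ and applying Chernoff's method bounds the first sum. □

## B Proof of Proposition 1

We first control the leave-one-out regressions, and then show that each coordinate concentrates about its mean. Symmetry expresses that mean through the leverages of the sampled rows, which we estimate in the last step.

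**Preliminaries.** Assume $N\ge L$. Condition (8) and admissibility give
$$m(s)a(s)\le C,\qquad a(s)\le\frac C\mu,\qquad\sum_k\mathbb Ea_k^2\le\frac{Cn}\mu,$$
$$\Sigma:=\sum_k\mathbb E[w_k^2h_k]\le C\min\{dV,\ d\omega\}\le C.\tag{11}$$
Also $\mathbb EG=g_0I$, where $g_0=\frac1n\sum_sm(s)a(s)\ge\gamma/6$ by (2) and (8).

For fixed $u,u'\in\mathcal E$ with norms bounded in terms of $\gamma$, and $j\ge2$, we have
$$\mathbb E\Big[\big(w_k|u\cdot x_k|(1+|u'\cdot x_k|)\big)^j\Big]\le j!\,C^j\omega^{j-2}\,\frac{\mathbb E[w_k^2h_k]}n .\tag{12}$$
To see this, condition on $s_k$, use $|y|^j(1+|y'|)^j\le2^{j+1}(y^2+y^{2j}+y'^{2j})$, and apply Lemma 8.

Call a quantity *negligible* if it is at most $Ce^{-c/\omega}$. We have $\sqrt N\le1/\omega\le N$, $d\le N$ and $P\le2HN/\gamma\le2N^2/\gamma$. Hence a negligible quantity stays negligible after multiplication by fixed powers of $P$, $d$ and $1/\omega$. In particular, it is at most $C\omega$. Since $1/\omega=L\sqrt{N/L}$, it is also at most $\delta/2$ once $N/L$ is large enough.

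Put $Y_k=w_kr(S_k)x_k$ and $b=\sum_kY_k$, so that $\hat\beta=G^{-1}b$. Let $G_k$, $b_k$ and $\hat\beta^{(k)}$ be the same objects with row $k$ omitted. We define a solution to be zero when its matrix is singular. Note that $\|Y_k\|_2^2\le w_k^2h_k\le C\omega$.

**Step 1: The leave-one-out regressions are bounded.** Put $\alpha=\gamma/13$, and count the rows $l\ne k$ with $s_l\in[\alpha d,(1-\alpha)d]$. This count is a sum of independent indicators with mean at least $(1-4\alpha)\mu n-1$. By Chernoff's inequality, except with probability $Ce^{-cN}$, it is at least $(1-6\alpha)\mu n\ge(1+\alpha)n$. Condition on the sizes, and apply Lemma 9 together with $w\ge\gamma/N$. This gives a constant $c_0>0$ such that $G_k\succeq c_0I$ except with negligible probability.

Next we bound $b$. By (2), (3) and (11),
$$\|\mathbb Eb\|_2=\Big\|\sum_sm(s)a(s)\psi_s(r)\Big\|_2\le\frac{CT}{\sqrt n}\le C,\qquad\mathbb E\|b-\mathbb Eb\|_2^2\le\Sigma\le C.$$
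Let $q(y)=(1+\|y\|_2^2)^{1/2}$, so that $\mathbb Eq(b)\le C$. The gradient and Hessian of $q$ have norm at most one, and therefore
$$|q(b)-q(b_k)|\le w_k|\nabla q(b_k)\cdot x_k|+\tfrac12w_k^2h_k .$$
The vector $\nabla q(b_k)$ is independent of $S_k$, so (12) bounds the conditional moments of the first term. For the second, $\mathbb E(w_k^2h_k)^j\le(C\omega)^{j-1}\mathbb E[w_k^2h_k]$.

Lemma 10 thus applies to $q(b)$ with $U_k'=0$, $B=C\omega$ and $\sigma^2\le C(\Sigma/n+\omega\Sigma)\le C\omega$. Taking $t=1/\omega$ and $y=1$ shows that $\|b\|_2\le C$ except with negligible probability.

Consequently, for a suitable $C_0$, each event
$$\mathcal G_k=\{G_k\succeq c_0I,\ \|b_k\|_2\le C_0\}$$
fails with negligible probability, and so does $\mathcal G=\bigcap_k\mathcal G_k$. The event $\mathcal G_k$ does not depend on $S_k$. On it, $\hat\beta^{(k)}$ and $\hat\beta$ both have Euclidean norm at most a constant $C_3$.

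**Step 2: Fluctuation of one coordinate.** Fix $i$. Let $F$ and $F_k$ be $\hat\beta_i$ and $\hat\beta_i^{(k)}$, each clipped to $[-C_3,C_3]$. On $\mathcal G_k$, the Sherman–Morrison formula gives
$$\hat\beta-\hat\beta^{(k)}=\frac{w_k\big(r(S_k)-x_k\cdot\hat\beta^{(k)}\big)}{1+w_kx_k^\top G_k^{-1}x_k}\,G_k^{-1}x_k .$$
Hence $|F-F_k|\le w_k|u\cdot x_k|(1+|u'\cdot x_k|)$ on $\mathcal G_k$, where $u=G_k^{-1}P_0e_i$ and $u'=\hat\beta^{(k)}$. These two vectors do not depend on $S_k$ and have bounded norm on $\mathcal G_k$.

Put $U_k=(F-F_k)\mathbf 1_{\mathcal G_k}$ and $U_k'=(F-F_k)\mathbf 1_{\mathcal G_k^c}$. By (11) and (12), Lemma 10 applies with $\sigma^2\le CV$ and $B=C\omega$. The sum $\sum_k\mathbb E|U_k'|$ is negligible. Take $t=L$ and $y=\omega$, and recall that $\omega L=\sqrt{L/N}\le C\sqrt{VL}$. We obtain
$$|F-\mathbb EF|\le C\sqrt{VL},\tag{13}$$
except with probability $2e^{-L}$ plus a negligible term.

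**Step 3: The mean in terms of leverages.** Let $\mathcal A=\{G_k\succeq c_0I\text{ for all }k\}$. This event contains $\mathcal G$ and is invariant under relabelling the features. On $\mathcal A$ we have $\|\hat\beta\|_2\le CP$, and on $\mathcal G$ we have $F=\hat\beta_i$. So $|\mathbb EF-\mathbb E[\mathbf 1_{\mathcal A}\hat\beta_i]|$ is negligible.

On $\mathcal A$, define the leverages $\ell_k=w_kx_k^\top G^{-1}x_k$. The vector
$$\mathbb E[\mathbf 1_{\mathcal A}\,w_kG^{-1}x_k\mid S_k=S]$$
lies in $\mathcal E$ and is fixed by every permutation that preserves $S$. It is therefore a multiple of $x_S$. Its inner product with $x_S$ is $\mathbb E[\mathbf 1_{\mathcal A}\ell_k\mid S_k=S]$, which depends on $S$ only through $|S|$. Multiplying by $r(S)$ and averaging yields
$$\mathbb E[\mathbf 1_{\mathcal A}\hat\beta]=\sum_k\mathbb E[\mathbf 1_{\mathcal A}\,\ell_k\,\psi_{s_k}(r)].$$

Put $\lambda_k=a_k/(1+a_k)$. Then $\sum_k\mathbb E[\lambda_k\psi_{s_k}(r)]=\sum_s\Lambda(s)\psi_s(r)$. Since $P\Pr(\mathcal A^c)$ is negligible, (3) gives
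$$\Big|\mathbb EF-\sum_s\Lambda(s)\psi_s(r)_i\Big|\le\frac2d\,\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_k|\ell_k-\lambda_k|\Big]+C\omega .\tag{14}$$

**Step 4: Estimating the leverages.** Whenever the inverses exist, put
$$t_k=\frac{x_k^\top G_k^{-1}x_k}{h_k},\qquad\tau_k=\frac{\operatorname{tr}G_k^{-1}}n,\qquad\tau=\frac{\operatorname{tr}G^{-1}}n,\qquad f_k(t)=\frac{a_kt}{1+a_kt}.$$
On $\mathcal A$, Sherman–Morrison gives $\ell_k=f_k(t_k)$ and $0\le\tau_k-\tau\le Ca_k/n$. Also $\lambda_k=f_k(1)$ and $\sum_k\ell_k=n$.

Each $f_k$ is increasing and $a_k$-Lipschitz on $[0,\infty)$. In particular, the differences $f_k(\tau)-f_k(1)$ all have the same sign. Therefore
$$\begin{aligned}\sum_k|\ell_k-\lambda_k|&\le\sum_k|\ell_k-f_k(\tau)|+\Big|\sum_kf_k(\tau)-\sum_k\lambda_k\Big|\\&\le2\sum_k|\ell_k-f_k(\tau)|+\Big|n-\sum_k\lambda_k\Big|\\&\le2\sum_ka_k|t_k-\tau_k|+\frac Cn\sum_ka_k^2+\Big|n-\sum_k\lambda_k\Big|.\end{aligned}\tag{15}$$

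We bound the expectations of the three terms on $\mathcal A$. By independence, $\mathbb E\|G-g_0I\|_F^2\le\sum_k\mathbb Ea_k^2\le Cn/\mu$. Since $\|G-G_k\|_F=a_k\le C/\mu$, the same bound holds for $G_k$. When $G_k\succeq c_0I$,
$$\|G_k^{-1}-g_0^{-1}I\|_F\le\frac{\|G_k-g_0I\|_F}{c_0g_0}.$$
Given $s_k$ and the other rows, $t_k$ has mean $\tau_k$. Subtracting $g_0^{-1}I$ from $G_k^{-1}$ does not change its conditional variance, because $\|x_k\|_2^2=h_k$. As $G_k$ is independent of $S_k$, Lemma 8 gives
$$\mathbb E\big[\mathbf 1_{\{G_k\succeq c_0I\}}(t_k-\tau_k)^2\mid s_k\big]\le\frac C{\mu h_k}.$$
The first term of (15) therefore contributes at most
$$C\sum_s\frac{m(s)a(s)}{\sqrt{\mu h(s)}}\le\frac{CT}{\sqrt\mu}\le C\sqrt{d/\mu}.$$

The second term contributes at most $C/\mu$. For the third, the $\lambda_k$ are independent, and their sum has mean $n\bar\Lambda$ and variance at most $\sum_k\mathbb Ea_k^2$. It contributes at most $n|\bar\Lambda-1|+C\sqrt{d/\mu}$.

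Substituting into (14), we find
$$\Big|\mathbb EF-\sum_s\Lambda(s)\psi_s(r)_i\Big|\le\frac C{\sqrt N}+2|\bar\Lambda-1|\le C\sqrt V+2|\bar\Lambda-1|.\tag{16}$$

**Per-coordinate extraction.** Intersect $\mathcal G$ with the events (13) for $i=1,\dots,d$. The failure probability is at most $2de^{-L}=\delta/2$ plus a negligible term, and hence at most $\delta$ when $N\ge CL$. On the intersection, $G\succeq c_0I$ and clipping has no effect. Adding (13) and (16) proves the proposition. □
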